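\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\WK}{\mathsf{WK}[1]}
\newcommand{\LQ}{\mathsf{LQ}}
\newcommand{\MAXRSM}{\mathsf{MAXRSM}}
\newcommand{\MAXEFM}{\mathsf{MAXEFM}}
\newcommand{\MAXSMTI}{\mathsf{MAXSMTI}}
\newcommand{\NETSAT}{\mathsf{NETSAT}}
\newcommand{\TCSP}{\mathsf{TCSP}}
\newcommand{\NUNETH}{\mathsf{NUNETH}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Compressing Matching Instances with Few Lower-Quotas or Ties: One Master List versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Compressing Instances with Few Lower-Quotas or Ties}
\institute{}
\maketitle

\begin{abstract}
We study polynomial-time preprocessing for two $\NP$-hard one-to-one matching problems.
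The first is to compute a largest relaxed stable matching when only $k$ agents are acceptable to the resources with a lower-quota.
The second is to compute a largest weakly stable matching when the ties have total length $k$.
Both are $\FPT$ in $k$, and we determine how far they can be compressed.
If all resources follow one master list, both problems compress to $O(k^2\log k)$ bits and have polynomial kernels.
The exponent $2$ is optimal unless $\NP\subseteq\coNP/\poly$.
If two master lists are allowed, then even with preference lists of length at most three, neither problem has a polynomial kernel unless $\NP\subseteq\coNP/\poly$.
Under a non-uniform nondeterministic form of the Exponential Time Hypothesis, neither compresses to $2^{o(k)}$ bits, whereas $O(2^k)$ bits always suffice.
The main tool is a construction that uses preference cycles to evaluate an arbitrary Boolean function of $n$ bits with only $O(n)$ special agents.
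Under the same assumptions we rule out polynomial and subexponential compression for maximum envy-free matching parameterized by the number of agents.
We also exhibit a substitutable, size-monotone choice function on six agents that no one-to-one gadget simulates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stable matchings are easy to compute, but modest departures from the classical model make it $\NP$-hard to find a large solution.
Two well-known departures are lower-quotas and ties.
They may affect only a small part of a market, for example a few rural hospitals, while the rest is an ordinary stable matching instance.
Several $\FPT$ algorithms exploit this by guessing the solution on the small part and solving the rest with the Gale and Shapley algorithm~\cite{Limaye,MS10}.
We ask whether the ordinary part can be shrunk beforehand, in polynomial time, to a size polynomial in that of the small part.

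An instance is a bipartite graph $G=(\A\cup\B,E)$ of \emph{agents} and \emph{resources} in which every vertex ranks its neighbours.
All upper-quotas are $1$.
We write $v\succ_u w$ if $u$ strictly prefers $v$ to $w$.
The partner of $u$ in a matching $M$ is $M(u)$, and being unmatched is worse than having any partner.
An edge $(a,b)\notin M$ is a \emph{blocking pair} if $b\succ_a M(a)$ and $a\succ_b M(b)$.
A matching without blocking pairs is \emph{stable}, or \emph{weakly stable} if the lists contain ties.
Lists are strict unless we say otherwise.
For strict lists we use two classical facts~\cite{GS62,GI89}.
An \emph{agent-optimal} stable matching, which every agent weakly prefers to all other stable matchings, can be computed in linear time.
All stable matchings match the same vertices (the Rural Hospitals Theorem).

\smallskip\noindent{\bf Optimal feasible matchings. }
Let $L\subseteq\B$ be the set of resources with lower-quota $1$, called \emph{$\LQ$ resources}.
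A matching is \emph{feasible} if it matches all of $L$.
Stability and feasibility may be incompatible, which has led to the following relaxations.

\begin{definition}[Relaxed stability~\cite{KLNN}]
A matching is \emph{relaxed stable} if every agent that belongs to a blocking pair is matched to an $\LQ$ resource.
\end{definition}

\begin{definition}[Envy-freeness~\cite{Yokoi}]
An agent $a$ \emph{envies} $M(b)$ if $b$ is matched and $(a,b)$ is a blocking pair.
A matching is \emph{envy-free} if no agent envies another.
\end{definition}

Given an instance and an integer $K$, the problems $\MAXRSM$ and $\MAXEFM$ ask for a feasible matching of size at least $K$ that is relaxed stable and envy-free, respectively.
The problem $\MAXSMTI$ has ties and no lower-quotas, and asks for a weakly stable matching of size at least $K$.

\smallskip\noindent{\bf Master lists. }
A resource \emph{follows} a ranking of the agents, called a \emph{master list}, if all its strict preferences agree with that ranking.
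Master lists arise when priorities come from a common examination~\cite{IMS08}.
An instance is \emph{acyclic} if its edges can be ordered so that whenever a vertex strictly prefers one incident edge to another, the preferred edge comes first.
Such an order, if it exists, is found by topological sorting.
If all resources follow one master list then the instance is acyclic: order the edges by the rank of their agent, and then by that agent's preference.
The same holds with the two sides exchanged.

\smallskip\noindent{\bf Compression. }
A \emph{compression} of size $f(k)$ is a deterministic polynomial-time algorithm that maps an instance with parameter $k$ to a string of at most $f(k)$ bits.
The answer to the instance must be given by the membership of this string in some fixed language.
A compression whose output is an instance of the same problem is a \emph{kernel}.

Most of our lower bounds assume $\NP\not\subseteq\coNP/\poly$.
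The exponential ones assume $\NUNETH$, the analogue for $3$-CNF formulas of the non-uniform hypothesis of Carmosino~et~al.~\cite{CGIMPS}.
It states that for some $\epsilon>0$, the unsatisfiable $3$-CNF formulas on $t$ variables are not recognized by nondeterministic circuits of size $O(2^{\epsilon t})$.
We also use the class $\WK$ of Hermelin~et~al.~\cite{HKSWW}.
Finding a clique of size $h$ in an $n$-vertex graph, with parameter $h\log n$, is complete for this class under polynomial parameter transformations.
They conjecture that no $\WK$-hard problem has a polynomial Turing kernel.

\subsection{Our contributions}\label{sec:contrib}

\noindent{\bf Parameters. }
Let $q=|L|$, let $\ell_{LQ}$ be the maximum length of the list of an $\LQ$ resource, and let $\overline{\A}$ be the set of agents acceptable to some $\LQ$ resource.
Limaye~\cite{Limaye} shows that $\MAXRSM$ and $\MAXEFM$ are $\FPT$ in $|\overline{\A}|$ and in $(q,\ell_{LQ})$.
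The kernels in that work use a different parameter, the size $s$ of a stable matching, which measures the whole market.
Likewise, $\MAXSMTI$ is $\FPT$ in the total length of the ties~\cite{MS10} and has a polynomial kernel in the solution size~\cite{AGRSZ}.
We put
\[
k=|\overline{\A}|\ \text{ for }\MAXRSM,\qquad k=\text{the total length of the ties}\ \text{ for }\MAXSMTI .
\]
To our knowledge, it was not known whether either problem has a kernel polynomial in $k$.

\smallskip\noindent{\bf Our results. }
With one master list, the ordinary part of the market can be replaced by a summary of nearly quadratic size, and this is essentially optimal.

\begin{theorem}\label{thm:one}
On acyclic instances, $\MAXRSM$ and $\MAXSMTI$ have compressions of size $O(k^2\log k)$ and polynomial kernels.
Unless $\NP\subseteq\coNP/\poly$, neither has a compression of size $O(k^{2-\epsilon})$ for any $\epsilon>0$, even if all resources follow one master list and all lists have length at most three.
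\end{theorem}

With a second master list, the optimal size becomes exponential under $\NUNETH$.

\begin{theorem}\label{thm:two}
On arbitrary instances, $\MAXRSM$ and $\MAXSMTI$ can be solved in time $2^k\cdot|G|^{O(1)}$ and have kernels of size $O(2^k)$.
Each of the two problems
\begin{enumerate}
\item[(a)] has no compression of polynomial size unless $\NP\subseteq\coNP/\poly$,
\item[(b)] has no compression of size $2^{o(k)}$ unless $\NUNETH$ fails, and
\item[(c)] is $\WK$-hard.
\end{enumerate}
Statements (a)--(c) hold even if all lists have length at most three and every resource follows either a fixed master list or its reverse.
In addition, we may require $\ell_{LQ}=2$ for $\MAXRSM$, and that every tie has length two and is in the list of a resource for $\MAXSMTI$.
\end{theorem}

In particular, (a)--(c) apply to the parameter $(q,\ell_{LQ})$.
For envy-freeness a master list does not help, and the proof is much simpler.

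\begin{theorem}\label{thm:efm}
Statements (a)--(c) hold for $\MAXEFM$ with parameter $k=|\A|$, even if all resources follow one master list (with no bound on the lengths of the lists).
\end{theorem}

The kernel for $\MAXEFM$ in~\cite{Limaye} is polynomial in $s$ and in the maximum number of non-$\LQ$ resources shared by two agents.
As $s\le|\A|$, the second parameter cannot be dropped unless $\NP\subseteq\coNP/\poly$.
Table~\ref{tab:summary} collects these bounds.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
{\bf Problem} & {\bf Preferences} & {\bf Achievable size} & {\bf Excluded size}\\\hline
$\MAXRSM$, $\MAXSMTI$ & one master list & $O(k^2\log k)$ & $O(k^{2-\epsilon})$\\\hline
$\MAXRSM$, $\MAXSMTI$ & two master lists, or arbitrary & $O(2^k)$ & $k^{O(1)}$; $2^{o(k)}$ $(\ast)$\\\hline
$\MAXEFM$, $k=|\A|$ & one master list, or arbitrary & -- & $k^{O(1)}$; $2^{o(k)}$ $(\ast)$\\\hline
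\end{tabular}
\caption{Sizes of compressions. The bounds marked $(\ast)$ assume $\NUNETH$, and the other lower bounds assume $\NP\not\subseteq\coNP/\poly$.}
\label{tab:summary}
\end{table}

Our last result concerns \emph{cloning}, which replaces a resource of larger quota by a one-to-one instance~\cite{GI89}.
The proof of Theorem~\ref{thm:two} shows that one-to-one instances with auxiliary vertices are very expressive.
One might therefore expect them to simulate every resource whose choices satisfy the two standard conditions of Hatfield and Milgrom~\cite{HM05}.
They do not; the definitions are in Section~\ref{sec:cloning}.

\begin{theorem}\label{thm:clone}
There is a substitutable, size-monotone choice function on six agents that is not realized by any one-to-one gadget, of any size.
\end{theorem}

\noindent{\bf Techniques. }
We view an instance as a network of comparators, that is, gates that map $(x,y)$ to $(x\wedge y,x\vee y)$ and whose outputs cannot be duplicated.
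An acyclic network with $k$ variable inputs needs only $O(k^2)$ gates, which gives the upper bound in Theorem~\ref{thm:one}.
It also means that an acyclic reduction cannot prove Theorem~\ref{thm:two}.
The key step is Lemma~\ref{lem:universal}: a network with cycles can evaluate any Boolean function from just two copies of each literal.
It does so by feeding the unused outputs of a computation back as the copies of the bit that controls this same computation.

\smallskip\noindent{\bf Other related work. }
The correspondence between stable matchings and comparator networks is due to Subramanian~\cite{Sub94}; see also~\cite{MS92,CFL14}.
G\'al and Robere~\cite{GR20} prove that a circuit with $k$ lines has at most $\binom k2$ gates if none of its gates is useless.
Lemma~\ref{lem:shrink} is an efficient version of their bound and uses the same kind of counting.
Razborov~\cite{Raz92} shows that submodular complexity measures are $O(n)$ on all Boolean functions of $n$ bits.
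Potechin~\cite{Pot17} and Robere and Zuiddam~\cite{RZ21} develop related linear bounds for computing many copies of a function.
The latter work also introduces catalytic circuits, which may use extra inputs provided that they reproduce them.
Lemma~\ref{lem:universal} can be read as a catalytic, single-copy counterpart of these results.
Theorem~\ref{thm:clone} is an ordinal analogue of the result of Ostrovsky and Paes Leme~\cite{OPL15} that not all gross substitutes valuations are endowed assignment valuations.
Like that result, it uses the graphic matroid of $K_4$.
Other parameterizations of lower-quotas and ties are studied in~\cite{MnS20,BHKN}, and a single-exponential algorithm for $\MAXSMTI$ is given in~\cite{MT26}.

\smallskip\noindent{\em Organization of the paper. }
Section~\ref{sec:kernel} gives the compressions for acyclic instances, and Section~\ref{sec:fpt} gives the $2^k$ algorithms.
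All compression lower bounds are proved in Section~\ref{sec:hard}.
Section~\ref{sec:cloning} treats cloning.

\section{Kernelization results}\label{sec:kernel}

We first show how to shrink comparator circuits, and then express both problems in terms of such circuits.

\subsection{Shrinking a comparator circuit}

A \emph{circuit} consists of a set of \emph{lines} and a sequence of gates.
Each line starts with a Boolean variable or a constant.
A gate $(i,j)$ replaces the values $x,y$ of lines $i,j$ by $x\wedge y$ on line $i$ and $x\vee y$ on line $j$.
A \emph{signal} is the Boolean function held by a given line at a given time.

\begin{lemma}\label{lem:shrink}
Let $C$ be a circuit in which $k$ lines start with distinct variables and all other lines start with constants.
In polynomial time we can compute a circuit $C'$ with $k$ lines, starting with the same variables, and at most $k(k-1)$ gates.
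We can also compute, for every signal of $C$, a constant or a signal of $C'$ equal to it.
The final signals of $C$ are the $k$ final signals of $C'$, each taken once, together with constants.
\end{lemma}
\begin{proof}
Scan the gates of $C$ while building $C'$.
At every step, $k$ lines of $C$ are assigned bijectively to the lines of $C'$ and hold the same functions, and every other line of $C$ holds a known constant.
We also keep a set $R$ of ordered pairs of distinct lines of $C'$, initially empty.
Its invariant is that $(i,j)\in R$ implies that line $i$ is at most line $j$ on every input.

Suppose the next gate of $C$ reads a known constant, or reads two lines that form a pair of $R$ in some order.
Then its outputs are its inputs in a known order, and we only update the assignment of lines.

Otherwise the gate corresponds to a gate $(i,j)$ on the lines of $C'$ with $(i,j),(j,i)\notin R$.
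Append it to $C'$ and update $R$ as follows, for each line $h\notin\{i,j\}$.
\begin{itemize}
\item If exactly one of $(h,i),(h,j)$ is in $R$, replace it by $(h,j)$.
\item If exactly one of $(i,h),(j,h)$ is in $R$, replace it by $(i,h)$.
\end{itemize}
Keep all other pairs, and add $(i,j)$.
The invariant is preserved, since line $i$ now holds the minimum and line $j$ the maximum of the two old values.
Each appended gate increases $|R|$ by one, and $|R|\le k(k-1)$.\qed
\end{proof}

Thus $C'$ can be written with $O(k^2\log k)$ bits, and any signal of $C$ can be named with $O(\log k)$ bits.

\subsection{A compression for the $\MAXSMTI$ problem}\label{sec:smti}

Fix an edge order witnessing that $G$ is acyclic.
Let $F$ be the set of edges that lie in a tie at one of their endpoints, so $|F|\le k$.
For $P\subseteq F$, define $M_P$ by scanning the edges in order.
An edge of $F$ is selected if it is in $P$.
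An edge outside $F$ is selected if neither endpoint is covered by an edge selected earlier.
Call $P$ \emph{admissible} if every edge of $P$ has both endpoints uncovered when it is scanned.

\begin{lemma}\label{lem:greedy}
The matchings with no blocking pair outside $F$ are exactly the sets $M_P$ with $P$ admissible.
\end{lemma}
\begin{proof}
Let $e\notin F$.
Each endpoint of $e$ strictly prefers its earlier edges to $e$, and strictly prefers $e$ to its later edges.
So if $e$ is not in a matching $M$, it fails to block $M$ exactly when an earlier edge of $M$ shares an endpoint with it.

If $P$ is admissible then $M_P$ is a matching, and by this observation it has no blocking pair outside $F$.
Conversely, let $M$ be a matching with no blocking pair outside $F$.
By induction along the order, the scan for $P=M\cap F$ selects exactly the edges of $M$.
As $M$ is a matching, $P$ is admissible.\qed
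\end{proof}

\noindent{\bf Construction of the circuit. }
Give every agent a line starting with $1$ and every resource a line starting with $0$.
Process the edges in order.
For $(a,b)\notin F$, add the gate $(a,b)$.
For $e=(a,b)\in F$, add two new lines $\alpha_e,\beta_e$ starting with new variables, and the gates $(a,\alpha_e)$ and $(\beta_e,b)$.

To simulate the scan for $P$, give $\alpha_e$ the value $0$ and $\beta_e$ the value $1$ if $e\in P$, and the opposite values otherwise.
By induction, at each step the line of an agent holds $0$ exactly if the agent is covered.
Similarly, the line of a resource holds $1$ exactly if the resource is covered.

\smallskip\noindent{\bf The compressed instance. }
Admissibility of $P$ is determined by two signals for each edge of $F$.
An edge $e\in F\setminus P$ blocks $M_P$ exactly if neither endpoint is covered by an edge that it likes at least as much as $e$.
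At each endpoint these edges form an initial segment of its edges in the scan.
So this condition is determined by two more signals.
Finally, $|M_P|$ is the sum of the final signals on the resource lines.

Apply Lemma~\ref{lem:shrink} to this circuit, which has at most $2k$ variables.
Output $C'$, the names of the at most $4k$ signals above, and the set of final lines of $C'$ that correspond to resources.
Also output $K$ minus the number of resource lines that end with the constant $1$, truncated to the range $0,\dots,2k+1$.
This takes $O(k^2\log k)$ bits.
By Lemma~\ref{lem:greedy} it suffices to decide the instance, and the resulting language is in $\NP$ with witness $P$.

\subsection{A compression for the $\MAXRSM$ problem}\label{sec:rsm}

We may assume $q\le k$, since otherwise there is no feasible matching.
For $D\subseteq\overline{\A}$ with $|D|=q$, let $N_D$ be the agent-optimal stable matching of $G-L-D$.
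An edge $(a,b)$ with $a\in D$ and $b\in L$ is \emph{safe for $D$} if there is no agent $a'\notin D$ with $a'\succ_b a$ and $b\succ_{a'}N_D(a')$.
The next lemma holds for all instances.
It is the argument behind the $\FPT$ algorithm in~\cite{Limaye}, applied to sets of agents instead of assignments.

\begin{lemma}\label{lem:safe}
There is a feasible, relaxed stable matching that matches $D$ to $L$ if and only if the edges safe for $D$ contain a perfect matching between $D$ and $L$.
Every such relaxed stable matching has size $q+|N_D|$.
\end{lemma}
\begin{proof}
Let $M$ be such a matching, and let $N$ be its restriction to $G-L-D$.
No agent outside $D$ is in a blocking pair, so $N$ is stable in $G-L-D$.
Hence $|N|=|N_D|$, and every agent outside $D$ weakly prefers $N_D$ to $N$.
If an edge $(a,b)\in M$ with $b\in L$ were unsafe because of $a'$, then $(a',b)$ would block $M$, a contradiction.

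Conversely, add to $N_D$ a perfect matching of safe edges between $D$ and $L$.
An agent outside $D$ does not block with a non-$\LQ$ resource because $N_D$ is stable.
It does not block with an $\LQ$ resource because the added edges are safe.\qed
\end{proof}

Now let $G$ be acyclic.
By Lemma~\ref{lem:greedy} with $F=\emptyset$, the scan of $G-L-D$ produces $N_D$.
Build the circuit of Section~\ref{sec:smti} for $G-L$, except that the line of each $a\in\overline{\A}$ starts with a variable.
We set this variable to $0$ if $a\in D$ and to $1$ otherwise.
A line that starts with $0$ behaves like a deleted agent, so the circuit simulates the scan of $G-L-D$.

Consider an edge $(a',b)$ with $b\in L$, and the signal on the line of $a'$ just after all the non-$\LQ$ resources that $a'$ prefers to $b$ have been processed for $a'$.
It equals $1$ exactly if $a'\notin D$ and $b\succ_{a'}N_D(a')$.
There are at most $qk\le k^2$ such edges.

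Apply Lemma~\ref{lem:shrink}.
Output $C'$, the names of these signals, the lists of the $\LQ$ resources, and the data that decide whether $|N_D|\ge K-q$, as in Section~\ref{sec:smti}.
This takes $O(k^2\log k)$ bits.
By Lemma~\ref{lem:safe} it suffices to decide the instance, and the resulting language is in $\NP$ with witness $D$.

\smallskip
Section~\ref{sec:quadratic} shows that both problems are $\NP$-hard on instances with one master list.
So each compressed instance can be reduced in polynomial time to such an instance, whose size is polynomial in $k$.
This establishes the upper bounds in Theorem~\ref{thm:one}.

\section{$\FPT$ algorithms}\label{sec:fpt}

\begin{lemma}\label{lem:fpt}
On arbitrary instances, $\MAXRSM$ and $\MAXSMTI$ can be solved in time $2^k\cdot|G|^{O(1)}$.
\end{lemma}
\begin{proof}
For $\MAXRSM$, test the condition of Lemma~\ref{lem:safe} for every $D$.

For $\MAXSMTI$, try every subset $P$ of the set $F$ of tied edges.
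Break each tie so that the edges of $P$ come first, and compute a stable matching.
Every matching obtained is weakly stable in $G$.
A weakly stable matching $M$ is stable under the tie-breaking for $P=M\cap F$.
By the Rural Hospitals Theorem, the matching computed for this $P$ has size $|M|$.\qed
\end{proof}

An instance with more than $2^k$ bits is therefore solved in polynomial time, and any other instance is its own kernel.
This establishes the upper bounds in Theorem~\ref{thm:two}.

\section{Parameterized hardness results}\label{sec:hard}

\subsection{Comparator networks}

A \emph{network} is a finite directed multigraph, possibly with cycles, whose arcs are called \emph{wires}.
Its nodes are of three kinds.
A \emph{source} has only one outgoing wire, and a \emph{sink} has only one incoming wire.
A \emph{gate} has two incoming wires and two outgoing wires, its $\wedge$-output and its $\vee$-output.

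A \emph{configuration} assigns a bit to each wire so that the outputs of each gate carry the conjunction and the disjunction of its inputs.
The bits at the sources are the \emph{input}, and the bits at the sinks are the \emph{output}.
The following fact is the network form of the Rural Hospitals Theorem; compare~\cite{Sub94}.

\begin{lemma}\label{lem:unique}
Every input has a configuration.
All configurations for a given input have the same output, and this output has as many ones as the input.
\end{lemma}
\begin{proof}
For a fixed input, the configurations are the fixed points of a monotone map on the assignments of bits to wires.
Hence there is a least configuration.
Every gate preserves the number of ones.
Summing over the gates shows that in any configuration the output has as many ones as the input.
The output of any configuration dominates that of the least one, so the two are equal.\qed
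\end{proof}

To determine the output it is thus enough to exhibit one configuration, even if its values justify one another around a cycle.
The next proof relies on this.

\begin{lemma}\label{lem:universal}
For every $n\ge1$ and every $g:\{0,1\}^n\to\{0,1\}$ there is a network $N_g$ with the following properties.
\begin{enumerate}
\item It has $4n$ sources, of which two are labelled $x_i$ and two are labelled $\bar x_i$, for each $i$.
\item It has $4n$ sinks, labelled $g$, $\bar g$, $1$ ($2n-1$ times) and $0$ ($2n-1$ times).
\item For every $x\in\{0,1\}^n$, if each source carries the value of its label, then so does each sink.
\end{enumerate}
The network has $O(2^n)$ gates and can be built from the truth table of $g$ in polynomial time.
\end{lemma}
\begin{proof}
We use induction on $n$.
For $n=1$, a gate with inputs $x_1,\bar x_1$ produces the constants $0$ and $1$.
If $g$ is constant, use two such gates.
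Otherwise use one, and connect the other two sources directly to the sinks $g$ and $\bar g$.

Let $n\ge2$, and put $m=n-1$ and $c=x_n$.
Let $g_0,g_1$ be the restrictions of $g$ to $c=0$ and $c=1$.
Take disjoint copies of $N_{g_0}$ and $N_{g_1}$.

\smallskip\noindent{\bf Splitting. }
Consider the $4m$ sources of $N_g$ labelled by literals of $x_1,\dots,x_m$.
For each such source, with label $y$, create a gate whose inputs are this source and a \emph{control wire}.
Its $\wedge$-output takes the place of a source labelled $y$ in $N_{g_1}$.
Its $\vee$-output takes the place of a source labelled $y$ in $N_{g_0}$.

Assign the value $c$ to all $4m$ control wires.
If $c=1$, then $N_{g_1}$ receives its proper input and $N_{g_0}$ receives only ones.
If $c=0$, then $N_{g_0}$ receives its proper input and $N_{g_1}$ receives only zeros.
Giving all wires of a network the same bit is always a configuration.
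Hence the two subnetworks have configurations with the following outputs.
\[
\begin{array}{l|c|c|c|c}
\text{sink label} & \text{function} & \text{negation} & 1\ \ (2m-1\text{ sinks}) & 0\ \ (2m-1\text{ sinks})\\\hline
N_{g_1} & c\wedge g_1 & c\wedge\bar g_1 & c & 0\\
N_{g_0} & c\vee g_0 & c\vee\bar g_0 & 1 & c
\end{array}
\]

\noindent{\bf Feedback. }
The table contains $4m-2$ wires that carry $c$ for every $x$.
Remove their sinks, and use these wires, together with the two sources labelled $x_n$, as the $4m$ control wires.
This creates cycles, but all the values assigned above remain consistent.

\smallskip\noindent{\bf Merging. }
Feed the wire $c\vee g_0$ and a source labelled $\bar x_n$ to a gate.
Its outputs are $\bar c\wedge g_0$ and $1$.
Feed $\bar c\wedge g_0$ and $c\wedge g_1$ to a second gate.
Its outputs are $0$ and $g$.
In the same way, the wires $c\vee\bar g_0$ and $c\wedge\bar g_1$ and the other source labelled $\bar x_n$ yield $1$, $0$ and $\bar g$.

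The wires that remain carry $g$, $\bar g$, and $2m-1+2=2n-1$ copies of each constant.
We end them in sinks with these labels.
For every $x$ we have exhibited a configuration with the required output, so the third property follows from Lemma~\ref{lem:unique}.
The number of gates satisfies $\gamma(n)\le2\gamma(n-1)+4n$, and hence $\gamma(n)=O(2^n)$.\qed
\end{proof}

We use the following intermediate problem, $\NETSAT$.
An instance is a network whose $2p$ sources are grouped into $p$ pairs, together with a \emph{target} bit at each sink.
Exactly $p$ of the targets are $1$.
An input is \emph{valid} if it has exactly one $1$ in each pair.
The question is whether some valid input produces the target output.
The pairs are chosen independently, but we can force several of them to agree.

\begin{lemma}\label{lem:copy}
Let $N$ be a network whose sources are labelled by literals, where for each variable $x$ the literals $x$ and $\bar x$ each label $m_x\ge1$ sources.
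Suppose that its sinks have targets, exactly half of which are $1$.
In polynomial time we can build a $\NETSAT$ instance with $\sum_x(m_x+1)$ pairs that is a ``Yes'' instance if and only if some truth assignment makes $N$ produce its target.
If $N$ is acyclic, so is the new network.
\end{lemma}
\begin{proof}
For a variable $x$, create pairs $(y_i,\bar y_i)$ for $0\le i\le m_x$.
Put $w_0=y_0$.
For $1\le i\le m_x$, feed $w_{i-1}$ and $y_i$ to a gate.
Call its $\vee$-output $w_i$, and let its $\wedge$-output take the place of a source of $N$ labelled $x$.
Treat the $\bar y_i$ and the sources labelled $\bar x$ in the same way.

The two chains end in wires carrying $\bigvee_i y_i$ and $\bigvee_i\bar y_i$.
Feed these to a gate whose $\vee$-output has target $1$ and whose $\wedge$-output has target $0$.
A valid input meets these two targets exactly if all the $y_i$ are equal.
In that case $N$ receives $m_x$ copies of each of $y_0$ and $\bar y_0$.
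The network $N$ has $2\sum_x m_x$ sinks, so the total number of targets equal to $1$ is $\sum_x(m_x+1)$.\qed
\end{proof}

\subsection{From networks to matchings}

\begin{lemma}\label{lem:market}
$\NETSAT$ with $p$ pairs reduces in polynomial time to $\MAXRSM$ and to $\MAXSMTI$, with $k=2p$.
The instances produced satisfy all the restrictions in Theorem~\ref{thm:two}.
If the network is acyclic, then all resources follow one master list.
\end{lemma}
\begin{proof}
\noindent{\bf Reduction. }
We first build an instance $H$ without ties or lower-quotas.
Each wire $e$ has two agents $a_e,a'_e$ and a resource $b_e$.
Each gate $g$ has two resources $u_g,l_g$.
We write $e_1,e_2$ for its first and second input, and $f^\vee,f^\wedge$ for its outputs.
Each wire $e$ that enters a sink with target $1$ has a further resource $r_e$.
The lists of the resources, best agent first, are
\[
b_e:\ a_e,\,a'_e\qquad
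u_g:\ a'_{e_1},\,a'_{e_2},\,a_{f^\vee}\qquad
l_g:\ a'_{e_2},\,a_{f^\wedge}\qquad
r_e:\ a'_e .
\]
Agent $a_e$ ranks first the gate resource that lists it, if there is one, and then $b_e$.
Agent $a'_e$ ranks $b_e$ first and then the other resources that list it, with $u_g$ before $l_g$.
If $e$ leaves a source, we call $a_e$ a \emph{source agent}; its list consists of $b_e$ alone.
Let $v_i,\bar v_i$ be the source agents of the $i$-th pair.

\smallskip\noindent{\bf Stable matchings. }
Fix a valid input, and let $D$ be the set of source agents whose sources carry $0$.
Take a configuration $\sigma$ for this input, and define a matching $M_\sigma$ in $H-D$ as follows.
\begin{itemize}
\item If $\sigma(e)=0$, match $a'_e$ to $b_e$. Match $a_e$ to its gate resource, unless $a_e\in D$.
\item If $\sigma(e)=1$, match $a_e$ to $b_e$.
If $e$ enters a gate $g$, match $a'_e$ to $l_g$ when $e=e_2$ and $\sigma(e_1)=1$, and to $u_g$ otherwise.
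If $e$ enters a sink, match $a'_e$ to $r_e$ when the target is $1$, and leave it unmatched otherwise.
\end{itemize}
The resource $u_g$ goes to one primed agent if $\sigma(e_1)\vee\sigma(e_2)=1$, and to $a_{f^\vee}$ otherwise.
The resource $l_g$ goes to $a'_{e_2}$ if $\sigma(e_1)\wedge\sigma(e_2)=1$, and to $a_{f^\wedge}$ otherwise.
So $M_\sigma$ is a matching.

An agent prefers a resource to its own assignment in only three situations.
An agent $a_e$ may prefer its gate resource, which is then held by a primed agent.
An agent $a'_e$ may prefer $b_e$, which is then held by $a_e$.
An agent $a'_{e_2}$ may prefer $u_g$, which is then held by $a'_{e_1}$.
In each case the resource prefers its partner, so $M_\sigma$ is stable.

The matching $M_\sigma$ matches all agents of $H-D$ exactly if no sink with target $0$ carries $1$.
The output and the target both have $p$ ones, so this happens exactly if they are equal.
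By the Rural Hospitals Theorem, the $\NETSAT$ instance is therefore a ``Yes'' instance if and only if the following holds.
\begin{quote}
$(\dagger)$ For some set $D$ containing exactly one agent of each pair $\{v_i,\bar v_i\}$, some stable matching of $H-D$ matches all agents of $H-D$.
\end{quote}

\noindent{\bf Lower-quotas. }
For each $i$, add an $\LQ$ resource $z_i$ with list $v_i,\bar v_i$, and place it last in the lists of both agents.
Let $K=|\A|$.
Given $(\dagger)$, extend the stable matching by matching $D$ to the resources $z_i$.
An agent outside $D$ does not block within $H$.
It also prefers its partner to any $z_i$ on its list.
So the matching is feasible and relaxed stable, and it has size $K$.
Conversely, take such a matching, and let $D$ consist of the partners of the $z_i$.
The restriction to $H-D$ is stable, which gives $(\dagger)$.

\smallskip\noindent{\bf Ties. }
Instead, let $z_i$ have no lower-quota and be indifferent between $v_i$ and $\bar v_i$, and place it first in both lists.
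Again let $K=|\A|$.
Given $(\dagger)$, match $D$ to the resources $z_i$.
The agents of $D$ have their first choices, and no $z_i$ strictly prefers another agent, so the matching is weakly stable.
Conversely, every weakly stable matching matches every $z_i$.
If it has size $K$, deleting the $z_i$ and their partners gives $(\dagger)$.

\smallskip\noindent{\bf Master lists. }
In both instances $k=2p$, and all lists have length at most three.
Rank first the primed agents of the first inputs of gates, then the other primed agents, and then the unprimed agents, with $v_i$ before $\bar v_i$.
The resources $b_e$ follow the reverse of this ranking, and all other resources follow the ranking itself.

If the network is acyclic, use the following ranking instead.
Start with the source agents, with $v_i$ before $\bar v_i$.
Then, for each gate in topological order, list $a'_{e_1},a'_{e_2},a_{f^\vee},a_{f^\wedge}$.
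End with the primed agents of the wires that enter sinks.
All resources follow this ranking.\qed
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:two}}

An instance of $\TCSP$ consists of Boolean variables and constraints.
Each constraint is given by a nonempty list of distinct variables and a full truth table, and every variable occurs in some constraint.
The question is whether all constraints can be satisfied.
The parameter $r$ is the sum of the arities of the constraints.

\begin{lemma}\label{lem:tcsp}
$\TCSP$ reduces in polynomial time to $\NETSAT$ with $p\le3r$.
\end{lemma}
\begin{proof}
Take the disjoint union of the networks $N_g$ of Lemma~\ref{lem:universal}, one for each constraint $g$.
Give target $1$ to the sinks labelled $g$ or $1$, and target $0$ to the sinks labelled $\bar g$ or $0$.
A truth assignment produces the target exactly if it satisfies all constraints.
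Apply Lemma~\ref{lem:copy}.
We have $\sum_x m_x=2r$, and there are at most $r$ variables.\qed
\end{proof}

The next lemma adapts the covering argument of Fortnow and Santhanam~\cite{FS11}.
We give the details because part (b) needs it on an exponential scale.

\begin{lemma}\label{lem:fs}
If $\TCSP$ reduces in polynomial time to a parameterized problem $\Pi$ with $k=O(r)$, then statements (a)--(c) of Theorem~\ref{thm:two} hold for $\Pi$.
\end{lemma}
\begin{proof}
For (c), take a graph on $n$ vertices and an integer $h\ge2$.
Use $h$ blocks of $\lceil\log n\rceil$ variables.
For each two blocks, add a constraint saying that they encode adjacent vertices.
The instance is satisfiable exactly if there is a clique of size $h$.
Each table has $O(n^2)$ entries, and $r=O(h^2\log n)$.

For (a) and (b), suppose that $\Pi$ has a compression of size $f(k)$, where we may take $f$ to be nondecreasing.
Let $b,d\ge1$ be integers, chosen below, and put $T=2^d$.

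\smallskip\noindent{\bf Composition. }
Let $\varphi_j$, for $j\in\{0,1\}^d$, be $3$-CNF formulas on the same $t$ variables.
Split the variables into $\lceil t/b\rceil$ blocks of size at most $b$, and add $d$ variables that encode an index $j$.
For each triple of blocks, with repetitions allowed, create a constraint on these blocks and on $j$.
It requires that all clauses of $\varphi_j$ whose variables lie in these blocks are satisfied.
This $\TCSP$ instance is satisfiable exactly if some $\varphi_j$ is, and
\[
r\le\lceil t/b\rceil^3\,(d+3b).
\]
Reduce it to $\Pi$ and compress.
We obtain a map $R$ from $T$-tuples of formulas to strings, such that the string determines whether some formula of the tuple is satisfiable.
The map is computable in time $2^{O(b+d)}t^{O(1)}$, where the hidden constants do not depend on $b$ or $d$.

\smallskip\noindent{\bf Covering. }
Suppose that all outputs of $R$ have fewer than $T$ bits.
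Let $W$ be a nonempty set of unsatisfiable formulas.
There are fewer than $2^T$ possible outputs, so some string $y$ is the image of at least $(|W|/2)^T$ tuples in $W^T$.
At least $|W|/2$ formulas of $W$ occur in these tuples.

There are $2^{O(t^3)}$ formulas, viewed as sets of clauses.
Start with all the unsatisfiable ones and repeatedly remove those covered in this way.
We obtain a set $Y$ of $O(t^3)$ strings such that every unsatisfiable formula occurs in a tuple mapped into $Y$.
No satisfiable formula occurs in such a tuple, because every string in $Y$ is the image of a tuple of unsatisfiable formulas.
A nondeterministic circuit can guess a tuple containing its input, evaluate $R$, and compare the result with $Y$.
It recognizes the unsatisfiable formulas and has size $2^{O(b+d)}t^{O(1)}$.

\smallskip\noindent{\bf Choice of $b$ and $d$. }
If $f(k)=O(k^c)$, take $b=1$ and $d=\lceil(3c+1)\log t\rceil$.
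Then $f(k)=O(t^{3c}\log^c t)<T$ for large $t$, and the circuits have polynomial size.
Hence $\NP\subseteq\coNP/\poly$, which proves (a).

If $f(k)=2^{o(k)}$, fix $\delta>0$ and take $b=d=\lceil\delta t\rceil$.
For fixed $\delta$ we have $r=O(t)$, so $f(k)=2^{o(t)}<T$ for large $t$.
The circuits have size $2^{O(\delta t)}t^{O(1)}$, where the constant in the exponent is independent of $\delta$.
As $\delta$ is arbitrary, $\NUNETH$ fails, which proves (b).\qed
\end{proof}

Lemmas~\ref{lem:tcsp} and~\ref{lem:market} reduce $\TCSP$ to the restricted forms of $\MAXRSM$ and $\MAXSMTI$, with $k\le6r$.
Together with Lemma~\ref{lem:fs}, this establishes Theorem~\ref{thm:two}.

\subsection{Proof of the lower bound in Theorem~\ref{thm:one}}\label{sec:quadratic}

Dell and van Melkebeek~\cite{DvM14} prove that Vertex Cover on $n$-vertex graphs has no compression of size $O(n^{2-\epsilon})$ unless $\NP\subseteq\coNP/\poly$.
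The same then holds for deciding whether an $n$-vertex graph $\Gamma$ has an independent set of size $h$, where $0\le h\le n$.

\smallskip\noindent{\bf Reduction. }
Use a variable $x_v$ for each vertex $v$, and let $X=\{v:x_v=1\}$.
Build an acyclic network with two parts.
Each part has $n$ \emph{left} lines starting with the $x_v$, and $n$ \emph{right} lines starting with the $\bar x_v$.
Each part ends by sorting its left lines and its right lines separately, using $O(n^2)$ gates.
The targets are the sorted sequences with $h$ ones on the left and $n-h$ ones on the right.

The first part has no other gates, so it meets its targets exactly if $|X|=h$.
In the second part, before sorting, we add one gate for each edge $uv$ of $\Gamma$.
It acts on the left line of $u$ and the right line of $v$, and puts the conjunction on the left.

\smallskip\noindent{\bf Correctness. }
If $X$ is independent, these gates change no value.
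Otherwise, the first gate whose edge lies inside $X$ moves a $1$ from left to right.
No gate moves a $1$ from right to left.
So both parts meet their targets exactly if $X$ is an independent set of size $h$.

Lemmas~\ref{lem:copy} and~\ref{lem:market} now give equivalent instances of $\MAXRSM$ and $\MAXSMTI$ with $k=6n$, one master list, and lists of length at most three.
This proves the lower bound, and also the $\NP$-hardness used in Section~\ref{sec:rsm}.
It establishes Theorem~\ref{thm:one}.

\subsection{Proof of Theorem~\ref{thm:efm}}

\noindent{\bf Reduction. }
Start from a $\TCSP$ instance.
For each literal $\lambda$, create an agent $a_\lambda$ and a resource $h_\lambda$ that accepts only $a_\lambda$.
For each variable $x$, create an $\LQ$ resource $z_x$ that accepts $a_x$ and $a_{\bar x}$.
For each constraint $g$, create an agent $a_g$.
For each satisfying row $\alpha$ of the table of $g$, viewed as a set of literals, create a resource $r_{g,\alpha}$.
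It accepts $a_g$ and the agents $a_{\bar\lambda}$ with $\lambda\in\alpha$.

All resources follow a master list in which the literal agents precede the constraint agents.
Agent $a_\lambda$ ranks $h_\lambda$ first and its $\LQ$ resource last.
All other preferences are arbitrary.
We have $|\A|\le3r$, and we set $K=|\A|$.

\smallskip\noindent{\bf Correctness. }
Take a feasible, envy-free matching of size $K$.
Declare $\lambda$ true if $a_\lambda$ is matched to its $\LQ$ resource.
Suppose that $a_g$ is matched to $r_{g,\alpha}$ and that some $\lambda\in\alpha$ is false.
Then $a_{\bar\lambda}$ has its last choice and envies $a_g$, a contradiction.
So every constraint is satisfied.

Conversely, take a satisfying assignment.
Match $a_\lambda$ to its $\LQ$ resource if $\lambda$ is true, and to $h_\lambda$ otherwise.
Match $a_g$ to $r_{g,\alpha}$, where $\alpha$ is the row given by the assignment.
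Every resource that an agent prefers to its own is unmatched, so there is no envy.
Lemma~\ref{lem:fs} now establishes Theorem~\ref{thm:efm}.

\section{A limit of cloning}\label{sec:cloning}

A \emph{choice function} on a set $X$ of agents assigns to each $Y\subseteq X$ a subset $C(Y)\subseteq Y$.
It is \emph{substitutable} if the rejected set $Y\setminus C(Y)$ is monotone in $Y$, and \emph{size-monotone} if $|C(Y)|$ is monotone in $Y$.

A \emph{one-to-one gadget} on $X$ is an instance with strict lists and no lower-quotas whose agents include $X$.
It may have any number of other agents and resources.
It \emph{realizes} $C$ if, for every $Y\subseteq X$, after deleting $X\setminus Y$ the agents of $Y$ matched in a stable matching are exactly $C(Y)$.
Ordinary cloning is a gadget with no other agents.

\smallskip\noindent{\bf The choice function. }
Let $X=\{1,2,3,4,u,w\}$.
Let $\mathcal T$ be the family of the six two-element subsets of $\{1,2,3,4\}$, and let $\mathcal P=\{\{1,2\},\{2,3\},\{3,4\}\}$.
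For $S\subseteq\{1,2,3,4\}$, put
\[
R(S)=\begin{cases}
\emptyset & \text{if } |S|\le1,\\
\{u\} & \text{if } S\in\mathcal P,\\
\{w\} & \text{if } S\in\mathcal T\setminus\mathcal P,\\
\{u,w\} & \text{if } |S|\ge3.
\end{cases}
\]
Define $C(Y)=Y\setminus R(Y\cap\{1,2,3,4\})$.
Adding an agent to $Y$ keeps all rejected agents rejected, and rejects at most one more.
So $C$ is substitutable and size-monotone.

\smallskip\noindent{\bf A submodular function. }
For $W\subseteq\mathcal T$, let $\rho(W)$ be the rank of $\{\{1,2,3,4\}\setminus S:S\in W\}$ in the graphic matroid of $K_4$.
Then $\rho$ is submodular, with $\rho(\emptyset)=0$ and $\rho(\mathcal T)=3$.
The three sets containing a given $i$ correspond to a triangle, so they have rank $2$.
Both $\mathcal P$ and $\mathcal T\setminus\mathcal P$ correspond to spanning paths, so each has rank $3$.
It follows that every $W$ splits into two independent sets, and hence $\rho(W)\ge|W|/2$.

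\begin{proof}[of Theorem~\ref{thm:clone}]
Suppose that a gadget realizes $C$.
For each $S\in\mathcal T$, fix a stable matching $M_S$ of the gadget with $\{1,2,3,4\}\setminus S$ deleted.
For an agent $a$, let $W_{a,i}$ consist of those $S\in\mathcal T$ for which $a$ is present and is not matched in $M_S$ to one of its first $i$ choices.
For a resource $b$, let $W_{b,j}$ consist of those $S$ for which $b$ is matched in $M_S$ to one of its first $j$ choices.
Ranks refer to the lists in the full gadget.

Let $b$ be the $i$-th choice of $a$, and let $a$ be the $j$-th choice of $b$.
We claim that
\begin{equation}\label{eq:gate}
W_{a,i}=W_{a,i-1}\cap W_{b,j-1},\qquad W_{b,j}=W_{a,i-1}\cup W_{b,j-1}.
\end{equation}
If $(a,b)\in M_S$, then among these four sets $S$ belongs exactly to $W_{a,i-1}$ and $W_{b,j}$.
If $(a,b)\notin M_S$, the membership of $S$ is unchanged from $i-1$ to $i$ and from $j-1$ to $j$.
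In that case stability says that $S\in W_{a,i-1}$ implies $S\in W_{b,j-1}$.
This proves the claim.

For a vertex $v$, write $W_v=W_{v,\deg(v)}$.
Apply submodularity to \eqref{eq:gate} and sum over all edges.
The sums telescope, giving
\[
\sum_v\rho(W_v)\le\sum_v\rho(W_{v,0}),\qquad\text{and likewise}\qquad\sum_v|W_v|=\sum_v|W_{v,0}|.
\]
Let $c$ be the number of agents other than $1,2,3,4$.
These agents are always present, and $W_{b,0}=\emptyset$ for every resource $b$.
So the two right-hand sides equal $8+3c$ and $12+6c$, respectively.

Since the gadget realizes $C$, we have $W_u=\mathcal P$ and $W_w=\mathcal T\setminus\mathcal P$.
The other sets $W_v$ therefore have total size $6+6c$, and so total rank at least $3+3c$.
Thus $\sum_v\rho(W_v)\ge9+3c>8+3c$, a contradiction.\qed
\end{proof}

\section{Concluding Remarks}\label{sec:disc}

For $\MAXRSM$ and $\MAXSMTI$, the power of preprocessing depends on cycles in the preferences of the ordinary part of the market.
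Without cycles, that part has a summary of nearly quadratic size.
With cycles, which two master lists can already create, it can evaluate arbitrary truth tables at the cost of linearly many special agents.
Our upper bounds are proved for one-to-one instances.
The lower bounds apply to many-to-one instances as well, since these include the one-to-one case.

Three questions remain.
The first is to determine the best constant $c$ for which general instances compress to $O(2^{ck})$ bits.
The second is whether polynomial kernels survive when every list is only close to a common master list.
The third is to characterize the choice functions that one-to-one gadgets realize.
The argument of Section~\ref{sec:cloning} gives a necessary condition for every submodular function, and we do not know whether these conditions are sufficient.

\end{document}
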